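# Control Structures and Optimal Hypothesis Spaces: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Suraj proved that a hypothesis space for the r.e. languages is limiting-acceptable exactly when it has full power for learning in the limit and a limiting-computable instance of the control structure **proj**. We determine *all* the extensional control structures that can replace **proj** in this theorem, and those for which its two clauses remain independent. Union can replace **proj**; intersection cannot. We show that the companion theorem for one-shot learning fails for **proj** as stated, and we give a corrected general form. We then settle the two concluding problems of that paper. Full power for learning in the limit is characterized by an infinite set of extensional control structures, but by no finite set. Full power for one-shot learning is characterized by no such set at all.

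*Keywords:* Inductive Inference, R.E. Languages, Optimal Numberings, Control Structures.

## 1 Introduction

A hypothesis space may let one learn everything learnable and still lack basic ways of building programs from other programs. How much must be added to obtain all such ways? The main theorem of [CJS02] on learning in the limit, Theorem 40 there, says that, for every computable recognizing system $V$,

$$V \text{ is limiting-acceptable} \iff [\mathbf{TxtEx}_V=\mathbf{TxtEx}\ \wedge\ V\models \text{lim-}\mathbf{proj}],$$

and that neither clause on the right implies the other. Theorem 39 there asserts the analogue for acceptability, $\mathbf{TxtFin}$ and computable instances of **proj**. [CJS02] asks which other control structures behave like **proj**. It also asks for sets of control structures that characterize $\mathbf{TxtFin}_V=\mathbf{TxtFin}$ and $\mathbf{TxtEx}_V=\mathbf{TxtEx}$.

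The closest later work is [JS10], where spaces with full learning power are called *optimal*. It separates the optimality notions for several criteria. It also shows that the *effectively* optimal spaces for one-shot learning and for learning in the limit are, respectively, the acceptable and the limiting-acceptable ones. [JS08] treats learning in Friedberg numberings. As far as we know, the questions above have remained open. For recursion theorems in place of learning power, [Roy87, CM09] show that no characterization by denotational control structures exists; our Theorem 20 is a result of that kind.

Section 2 fixes the definitions. Section 3 treats particular control structures. We show that **union** can replace **proj** for learning in the limit, and we classify the Boolean control structures for both criteria. We also give a counterexample to Theorem 39 of [CJS02], caused by the empty language.

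Section 4 contains our main theorems, Theorems 12 and 13. The first says that a control structure can replace **proj** exactly when it generates a limiting-acceptable system from a family made of finitely many learnable pieces. Thus, whenever full learning power suffices, a fixed finite list of learnable classes already suffices. The second gives the corresponding result for one-shot learning of uniformly r.e. classes.

In Section 5 we answer the two characterization problems (Theorems 18 and 20). Section 6 lists what remains open.

## 2 Notations and Definitions

Unexplained notation follows [Rog67]. $N$ is the set of natural numbers, $[0,n]=\{0,\ldots,n\}$, and $D_x$ is the finite set with canonical index $x$. Angle brackets denote computable bijective codings of tuples. $\varphi$ is a standard numbering of the partial computable functions, and $W_p$ is the domain of $\varphi_p$.

$K$ is the halting set. A total function is limiting-computable iff it is $K$-computable. Neither $\{p\mid W_p=N\}$ nor $\mathrm{Inf}=\{p\mid W_p\text{ is infinite}\}$ is $K$-decidable. From a $W$-index of a finite set, $K$ computes its canonical index.

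### 2.1 Families and Computable Recognizing Systems

**Definition 1**

(a) A *family* is a sequence $A=(A_i)_{i\in N}$ of sets such that $\{\langle i,x\rangle\mid x\in A_i\}$ is r.e. Its *range* is $\{A_i\mid i\in N\}$. A *computable recognizing system* (*c.r.s.*) is a family whose range contains every r.e. set.

(b) A function $f$ *translates* $A$ into $B$ iff $B_{f(i)}=A_i$ for all $i$. We write $A\le B$ if there is a computable translation, and $A\le_{\lim}B$ if there is a limiting-computable one.

(c) A c.r.s. $V$ is *acceptable* iff $W\le V$, and *limiting-acceptable* iff $W\le_{\lim}V$.

$A_{i,t}$ is the finite part of $A_i$ enumerated within $t$ steps. The *join* $A\oplus B$ lists $A_i$ at index $2i$ and $B_i$ at index $2i+1$. An r.e. set used as a family denotes the constant family.

$F$ is the family $(D_x)_{x\in N}$. For every c.r.s. $V$ we have $F\le_{\lim}V$, since $K$ decides whether $V_q=D_x$.

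A sequence $B^0,B^1,\ldots$ of families is *uniform* iff $\{\langle j,i,x\rangle\mid x\in B^j_i\}$ is r.e. We put $B^{\le k}=B^0\oplus\cdots\oplus B^k$. The sequence is *exhaustive* iff each r.e. set occurs in some $B^j$. A c.r.s. $V$ *bounds* the sequence iff $B^j\le V$ for every $j$. These translations need not be uniform in $j$.

**Lemma 2** From a family $A$ and a $\Pi_2$ set $G$ one can effectively obtain a family $A|G$ whose $i$-th member is $A_i$ if $i\in G$, and a finite subset of $A_i$ otherwise.

PROOF. Effectively find a computable $h$ such that $i\in G$ iff $W_{h(i)}$ is infinite. Put $(A|G)_i=\bigcup\{A_{i,t}\mid t\in W_{h(i)}\}$. ∎

### 2.2 Learning Theory Definitions

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which exactly the numbers in $L$ occur. We let $\sigma,\tau$ range over finite sequences, identified with their codes, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. A *learning machine* computably maps finite sequences into $N\cup\{?\}$. We put $W_?=\emptyset$.

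$M$ $\mathbf{TxtEx}_V$-*identifies* $L$ iff, on each text for $L$, its outputs converge to some $q$ with $V_q=L$. It $\mathbf{TxtFin}_V$-*identifies* $L$ iff, in addition, it outputs only ? until it settles on $q$. $\mathbf{TxtEx}_V$ and $\mathbf{TxtFin}_V$ are the collections of classes so identified by a single machine. The subscript $W$ is omitted. We fix the usual effective list $M_0,M_1,\ldots$ of total machines, which suffices for all these criteria [JORS99].

Every sequence with content in $L$ extends to a text for $L$. This gives:

**(L1)** If $M$ $\mathbf{TxtFin}_V$-identifies $L$, $\mathrm{content}(\sigma)\subseteq L$ and $M(\sigma)\ne{?}$, then $V_{M(\sigma)}=L$.

We say that $\sigma$ *stabilizes* $M$ on $L$ iff $\mathrm{content}(\sigma)\subseteq L$ and $M(\tau)=M(\sigma)$ for each extension $\tau$ of $\sigma$ with content in $L$. Whether $\sigma$ stabilizes $M_j$ on $W_p$ is $K$-decidable. We use two standard facts.

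**(L2)** [BB75] If $M$ $\mathbf{TxtEx}$-identifies $L$, then some $\sigma$ stabilizes $M$ on $L$, and every such $\sigma$ has $W_{M(\sigma)}=L$.

**(L3)** [Ang80] If $L\in\mathcal L\in\mathbf{TxtEx}$, then $L$ has a *tell-tale* in $\mathcal L$: a finite $T\subseteq L$ such that no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$.

**Definition 3** Let $\mathcal I$ be $\mathbf{TxtEx}$ or $\mathbf{TxtFin}$. A c.r.s. $V$ is $\mathcal I$-*optimal* iff $\mathcal I_V=\mathcal I$. It is *weakly* $\mathbf{TxtFin}$-*optimal* iff $\mathbf{TxtFin}_V$ contains every class in $\mathbf{TxtFin}$ that is the range of a family.

The inclusion $\mathcal I_V\subseteq\mathcal I$ always holds, because $V\le W$.

**Definition 4** A family $A$ is *piecewise* $\mathbf{TxtEx}$ iff there is a limiting-computable $c$ with finite range such that each *piece* $\{A_i\mid c(i)=d\}$ is in $\mathbf{TxtEx}$. It is *piecewise* $\mathbf{TxtFin}$ iff there is a computable $c$ with finite range such that each piece is in $\mathbf{TxtFin}$.

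Both properties are preserved by finite joins. The first is inherited downward under $\le_{\lim}$, and $F$ has it.

**Lemma 5**

(a) If $A$ is piecewise $\mathbf{TxtEx}$ and $V$ is $\mathbf{TxtEx}$-optimal, then $A\le_{\lim}V$.

(b) If $A$ is piecewise $\mathbf{TxtFin}$ and $V$ is weakly $\mathbf{TxtFin}$-optimal, then $A\le V$.

(c) If $A$ is piecewise $\mathbf{TxtEx}$, then $\{i\mid A_i=L\}$ is $K$-decidable for each $L$.

PROOF. For (a) and (b), fix a learner in $V$ for each piece. In (b) this is possible because each nonempty piece is the range of a family. Given $i$, run the learner for piece $c(i)$ on a text for $A_i$ computed from $i$. Take its limit in (a), and its first conjecture in (b).

For (c), fix a $\mathbf{TxtEx}$-learner for each piece. For each piece $d$ containing $L$, fix a sequence $\sigma_d$ stabilizing its learner on $L$. By (L2), $A_i=L$ iff $d=c(i)$ is such a piece and $\sigma_d$ stabilizes its learner on $A_i$. ∎

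### 2.3 Control Structures

All our control structures are extensional, as in [CJS02, Definition 13]. We code the data arguments into one number, which may be a dummy.

**Definition 6** A *control structure* $\mathbf s$ is given by a number $m\ge0$ and a computable sequence $(\Theta_x)_{x\in N}$ of $m$-ary enumeration operators. An *instance* of $\mathbf s$ in a family $V$ is a total function $f$ such that, for all arguments,

$$V_{f(p_1,\ldots,p_m,x)}=\Theta_x(V_{p_1},\ldots,V_{p_m}).$$

We write $V\models\mathbf s$ if $V$ has a computable instance, and $V\models\text{lim-}\mathbf s$ if it has a limiting-computable one.

Enumeration operators are monotone and commute with increasing unions. The structures **union**, **intersect** and **proj** are given by $X\cup Y$, $X\cap Y$ and $\{x\mid(\exists y)[\langle x,y\rangle\in X]\}$. A family $U$ gives a structure $\mathbf{cs}_U$ with $m=0$ and $\Theta_x=U_x$. Its instances in $V$ are the translations of $U$ into $V$. Having finitely many structures is equivalent to having a single one, whose data argument selects among them.

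By translating from $W$, one sees that an acceptable system is optimal for both criteria and has a computable instance of every structure. Likewise, a limiting-acceptable system is $\mathbf{TxtEx}$-optimal and has a limiting-computable instance of every structure. We use these easy directions without further mention.

**Definition 7** The $\mathbf s$-*terms* and their *values* over a family $A$ are defined inductively. Each $i\in N$ is a term, called a *leaf*, with value $A_i$. If $u_1,\ldots,u_m$ are terms with values $X_1,\ldots,X_m$, then $(x;u_1,\ldots,u_m)$ is a term with value $\Theta_x(X_1,\ldots,X_m)$. We identify terms with numbers by a computable bijection. The family of their values is denoted by $\mathbf s[A]$.

**Lemma 8** The family $\mathbf s[A]$ is obtained effectively from $A$, and it satisfies $A\le\mathbf s[A]$ and $\mathbf s[A]\models\mathbf s$. If $A\le V$ and $V\models\mathbf s$, then $\mathbf s[A]\le V$. If $A\le_{\lim}V$ and $V\models\text{lim-}\mathbf s$, then $\mathbf s[A]\le_{\lim}V$.

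PROOF. Values are enumerated by recursion on terms. The leaves translate $A$ into $\mathbf s[A]$, and term formation is an instance of $\mathbf s$. The translations into $V$ are defined by recursion on terms, with oracle $K$ in the last case. ∎

## 3 Characterizations Using Particular Control Structures

The argument for **proj** in [CJS02] attaches a program to a language as a tag, learns the tagged language, and projects the tag away. Union cannot erase a tag. We therefore make the tag out of the language's own elements.

**Theorem 9** There is a class $\mathcal L\in\mathbf{TxtEx}$ such that, for every c.r.s. $V$,

$$V\text{ is limiting-acceptable}\iff[\mathcal L\in\mathbf{TxtEx}_V\ \wedge\ V\models\text{lim-}\mathbf{union}].$$

PROOF. Using $K$, we choose pairwise disjoint two-element sets $S_n$, leaving some undefined. At step $e=0,1,\ldots$, ask whether $W_e$ has at least four elements outside the pairs already chosen. If so, split the first four enumerated into $S_{2e}$ and $S_{2e+1}$, and put

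$$X_{2e}=W_e-\{\min S_n\mid n<2e,\ S_n\text{ defined}\},$$
$$X_{2e+1}=W_e-\{\max S_n\mid n<2e+1,\ S_n\text{ defined}\}.$$

The two sets removed are disjoint, so $W_e=X_{2e}\cup X_{2e+1}$. If the answer is negative, then $W_e$ is finite, and these pairs and sets are left undefined.

Let $\mathcal L$ consist of the $X_n$ that are defined. For each of them, $n$ is the least number whose pair is defined and contained in $X_n$. The map sending $n$ to $S_n$ and a $W$-index for $X_n$, or else to "undefined", is $K$-computable. On input $\sigma$, a learner uses the approximation to this map at time $|\sigma|$. It looks for the least $n\le|\sigma|$ whose apparent pair lies in $\mathrm{content}(\sigma)$, and outputs the apparent index for $X_n$. On a text for $X_n$ it converges correctly once $S_n$ has appeared and the approximations at $0,\ldots,n$ have settled. So $\mathcal L\in\mathbf{TxtEx}$.

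Suppose $V$ satisfies the right hand side. Given $e$, we find a $V$-index for $W_e$ using $K$. If $S_{2e}$ is undefined, compute the canonical index of $W_e$ and use $F\le_{\lim}V$. Otherwise, compute $W$-indices for $X_{2e}$ and $X_{2e+1}$. Find the limits of the $V$-learner for $\mathcal L$ on texts generated from these indices, and apply the instance of **union**. ∎

Our negative examples give one language a single index. This device appears in Kinber's example [CJS02, Theorem 37], and optimal systems that are not acceptable are studied in [JS10]. What matters here is which control structures the examples retain.

**Proposition 10**

(a) There is a $\mathbf{TxtFin}$-optimal c.r.s. $V^\cup$ that is not acceptable and has computable instances of **union** and **proj**.

(b) There is a c.r.s. $V^\cap$, optimal for both criteria, that is not limiting-acceptable and has a computable instance of **intersect**.

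PROOF. (a) Let $V^\cup_0=\emptyset$ and $V^\cup_{1+\langle p,n\rangle}=W_p\cup\{n\}$. Only $0$ names $\emptyset$, so $V^\cup$ is not acceptable, by Rice's Theorem.

By (L1), the only class in $\mathbf{TxtFin}$ containing $\emptyset$ is $\{\emptyset\}$. For any other class in $\mathbf{TxtFin}$, wait for its learner's conjecture $p$ and for a datum $n$, and output $1+\langle p,n\rangle$.

For **union** and **proj**, return $0$ if all arguments are $0$. Otherwise the arguments supply both a $W$-index for the result and an element of the result, and hence a $V^\cup$-index.

(b) Let $V^\cap_0=N$ and

$$V^\cap_{1+\langle p,n\rangle}=\bigcup\{W_{p,t}\mid t\in N,\ [0,n]\not\subseteq W_{p,t}\}.$$

The latter set never contains $[0,n]$, and it equals $W_p$ if $[0,n]\not\subseteq W_p$. So $V^\cap$ is a c.r.s. in which only $0$ names $N$. It is therefore not limiting-acceptable.

To intersect $0$ with $q$, return $q$. To intersect $1+\langle p,n\rangle$ with $q$, return $1+\langle p',n\rangle$, where $p'$ is a $W$-index for the intersection.

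Suppose $M$ $\mathbf{TxtEx}$-identifies $\mathcal L$. Replace each conjecture $M(\sigma)$ by $1+\langle M(\sigma),n\rangle$, where $n$ is least outside $\mathrm{content}(\sigma)$. This works for all members other than $N$. If $N\in\mathcal L$, switch to $0$ once a fixed tell-tale for $N$ has appeared.

Suppose $M$ $\mathbf{TxtFin}$-identifies $\mathcal L$. We may assume that $\mathcal L$ has a member $L\ne N$. Choose $\sigma$ with content in $L$ and $M(\sigma)\ne{?}$, and choose $n$ with $\mathrm{content}(\sigma)\subseteq[0,n]\not\subseteq L$. By (L1), no member of $\mathcal L$ contains $[0,n]$. So we may replace each conjecture $p$ by $1+\langle p,n\rangle$. ∎

Part (a) contradicts the right-to-left implication of [CJS02, Theorem 39]. The obstacle is that the projection of a nonempty set is never empty. Theorem 40 there is unaffected. A repair is given after Theorem 13.

For a monotone Boolean function $\beta$ of $m$ variables, let $\mathbf s_\beta$ be given by

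$$\Theta(X_1,\ldots,X_m)=\{y\mid\beta(\chi_{X_1}(y),\ldots,\chi_{X_m}(y))=1\},$$

where $\chi_X$ is the characteristic function of $X$. A single variable counts as both a conjunction and a disjunction.

**Theorem 11**

(a) The equivalence "$V$ is limiting-acceptable $\iff[\mathbf{TxtEx}_V=\mathbf{TxtEx}\wedge V\models\text{lim-}\mathbf s_\beta]$" holds for all c.r.s.'s $V$ iff $\beta$ is neither constant nor a conjunction of variables.

(b) The equivalence "$V$ is acceptable $\iff[\mathbf{TxtFin}_V=\mathbf{TxtFin}\wedge V\models\mathbf s_\beta]$" holds for all c.r.s.'s $V$ iff $\beta$ is not constant, not a conjunction of variables, and not a disjunction of variables.

Furthermore, whenever one of these equivalences holds, the two clauses on its right are independent.

PROOF. The negative cases follow from Proposition 10.

If $\beta$ is neither constant nor a conjunction, it has distinct minimal true inputs $u,v$, which we view as sets of positions. Put $N$ at the positions in $u\cap v$, $X$ at those in $u-v$, $Y$ at those in $v-u$, and $\emptyset$ elsewhere. The value of $\Theta$ is then $X\cup Y$. So an instance of $\mathbf s_\beta$ computes an instance of **union**, and (a) follows from Theorem 9.

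Dually, if $\beta$ is neither constant nor a disjunction, an instance of $\mathbf s_\beta$ computes one of **intersect**. Let $\mathrm{Even}$ and $\mathrm{Odd}$ be the sets of even and odd numbers. The families

$$A_e=(W_e\cap\mathrm{Even})\cup\{2e+1\},\qquad B_e=(W_e\cap\mathrm{Odd})\cup\{2e\}$$

each have range in $\mathbf{TxtFin}$, and $W_e=(A_e\cap\mathrm{Even})\cup(B_e\cap\mathrm{Odd})$. Lemma 5(b) now gives (b), even with weak optimality in place of optimality.

The independence is derived just after Theorem 13. ∎

## 4 The Control Structures That Can Replace Projection

We now state the two main theorems.

**Theorem 12** For a control structure $\mathbf s$, the following are equivalent.

(1) For every c.r.s. $V$: $V$ is limiting-acceptable $\iff[\mathbf{TxtEx}_V=\mathbf{TxtEx}\ \wedge\ V\models\text{lim-}\mathbf s]$.

(2) Every $\mathbf{TxtEx}$-optimal c.r.s. with a computable instance of $\mathbf s$ is limiting-acceptable.

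(3) $W\le_{\lim}\mathbf s[A]$ for some piecewise $\mathbf{TxtEx}$ family $A$.

Furthermore, when these hold, the two clauses on the right in (1) are independent iff there is no finite list of r.e. sets $L_0,\ldots,L_k$ with $W\le_{\lim}\mathbf s[L_0\oplus\cdots\oplus L_k\oplus F]$.

**Theorem 13** For a control structure $\mathbf s$, the following are equivalent.

(1) For every c.r.s. $V$: $V$ is acceptable $\iff[V$ is weakly $\mathbf{TxtFin}$-optimal $\wedge\ V\models\mathbf s]$.

(2) $W\le\mathbf s[A]$ for some piecewise $\mathbf{TxtFin}$ family $A$.

When these hold, (1) also holds with $\mathbf{TxtFin}_V=\mathbf{TxtFin}$ as its first clause. Furthermore, in either form, the two clauses are then independent iff there is no finite list of r.e. sets $L_0,\ldots,L_k$ with $W\le\mathbf s[L_0\oplus\cdots\oplus L_k]$.

Before the proofs, we apply the criteria.

For **proj**, the family $A_e=\{\langle x,e\rangle\mid x\in W_e\}$ witnesses Theorem 12(3). For one-shot learning, let $\mathbf{proj}^+$ be given by $\{x\mid(\exists y)[\langle x+1,y\rangle\in X]\}$. The family $A_e=\{\langle0,e\rangle\}\cup\{\langle x+1,e\rangle\mid x\in W_e\}$ witnesses Theorem 13(2) for $\mathbf{proj}^+$.

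Both operators preserve finiteness. Hence the iterates of one set include at most one infinite set with finite image. There are infinitely many such r.e. sets, for example $\{\langle0,y\rangle\mid y\ge n\}$ for $n\in N$. So both independence criteria are met. This recovers Theorem 40 of [CJS02], and shows that Theorem 39 there becomes true with $\mathbf{proj}^+$.

Each member of $\mathbf s_\beta[L_0\oplus\cdots\oplus L_k\oplus F]$ differs finitely from one of the finitely many Boolean combinations of $L_0,\ldots,L_k$. So this family omits some r.e. set, which gives the independence in Theorem 11.

The proofs rest on the next lemma. Like the proof of [CJS02, Theorem 41], it closes a family under a given structure. Its use of agreement to protect infinitely many columns is in the style of the thickness lemmas of degree theory [Soa87].

**Lemma 14** Let $\mathbf s$ be a control structure, $U$ a family, and $(B^j)$ an exhaustive uniform sequence.

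(a) If $U\not\le\mathbf s[B^{\le k}]$ for all $k$, then some c.r.s. $V\models\mathbf s$ bounds $(B^j)$ and has $U\not\le V$.

(b) If $U\not\le_{\lim}\mathbf s[B^{\le k}\oplus F]$ for all $k$, then some c.r.s. $V\models\mathbf s$ bounds $(B^j)$ and has $U\not\le_{\lim}V$.

PROOF. Put $B^*_{\langle j,r,i\rangle}=B^j_i$. We say that the leaf $\langle j,r,i\rangle$ has *level* $j$ and lies in *copy* $r$ of $B^j$. We prove (b) first.

Let $Z_z$ be the domain of $\varphi^K_z$, a $\Sigma_2$ set. By Lemmas 2 and 8, the families

$$A^z=B^*|(N-Z_z),\qquad V^z=\mathbf s[A^z]$$

are uniform in $z$. Say that $e$ *succeeds* for $z$ iff $\varphi^K_e$ is total and translates $U$ into $V^z$. This statement has the form $(\forall n)(\exists t)\,\rho(z,e,n,t)$ with $\rho$ $K$-decidable. Indeed, for $n=\langle i,y\rangle$, let $\rho$ say that $\varphi^K_e(i)$ halts within $t$ steps and that $U_i$ and $V^z_{\varphi^K_e(i)}$ agree on $y$.

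Say that $e$ *cancels* a leaf $\ell$ for $z$ iff $\ell$ has level greater than $e$ and, for some $n$,

- $(\forall n'\le n)(\exists t)\,\rho(z,e,n',t)$, and
- $\varphi^K_e(n)$ halts, and $\ell$ occurs in the term $\varphi^K_e(n)$.

The set of leaves cancelled by some $e$ is r.e. in $K$, uniformly in $z$. By the Recursion Theorem relative to $K$, fix $z$ such that this set is $Z_z$. Let $V=V^z$. Cancelled leaves then have finite values, and all other leaves have their $B^*$-values.

An $e$ that does not succeed cancels only finitely many leaves, since only finitely many $n$ meet the first condition.

Suppose some $e$ succeeds, and take the least. Every leaf of level greater than $e$ in any term $\varphi^K_e(n)$ is cancelled. Leaves of level at most $e$ can be cancelled only by numbers smaller than $e$, so only finitely many of them are cancelled. With a finite table, we can therefore tell which leaves of the term $\varphi^K_e(n)$ are cancelled.

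Replace each cancelled leaf by the index of its value in the summand $F$ of $B^{\le e}\oplus F$, found using $K$. Each remaining leaf has level at most $e$; replace it by the corresponding index in the summand $B^{\le e}$. The value of the term is unchanged. Hence $U\le_{\lim}\mathbf s[B^{\le e}\oplus F]$, contrary to hypothesis.

So no $e$ succeeds, and $U\not\le_{\lim}V$. It also follows that each level has only finitely many cancelled leaves. Some copy of each $B^j$ is thus intact, and $B^j\le V$. Since the sequence is exhaustive, $V$ is a c.r.s. By Lemma 8, $V\models\mathbf s$.

For (a), omit the oracle. Let $Z_z=W_z$, and let $A^z_\ell$ be $N$ if $\ell\in Z_z$ and $B^*_\ell$ otherwise. The statement that $\varphi_e$ is total and translates $U$ into $\mathbf s[A^z]$ is $\Pi_2$, so it has the form above with $\rho$ decidable. Define cancellation in the same way and apply the ordinary Recursion Theorem.

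If $e$ is the least number that succeeds, choose $k\ge e$ such that $N$ occurs in $B^{\le k}$. Carry out the replacement above, using a fixed index for $N$ at the cancelled leaves. This is computable and gives $U\le\mathbf s[B^{\le k}]$, a contradiction. The rest of the argument is unchanged. ∎ (Lemma 14)

For the structure given by $\Theta_x(X)=X$ we have $\mathbf s[A]\le A$. This gives the following special case.

**Corollary 15** Let $(B^j)$ be an exhaustive uniform sequence. If $U\le V$ for every c.r.s. $V$ bounding it, then $U\le B^{\le k}$ for some $k$. If $U\le_{\lim}V$ for every such $V$, then $U\le_{\lim}B^{\le k}\oplus F$ for some $k$.

We next express optimality as the bounding of a uniform sequence. The use of least stabilizing sequences comes from [BB75, Ful90].

**Lemma 16** There is an exhaustive uniform sequence $(P^j)$ of piecewise $\mathbf{TxtEx}$ families such that a c.r.s. $V$ is $\mathbf{TxtEx}$-optimal iff $P^j\le_{\lim}V$ for all $j$.

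PROOF. Call $\sigma$ *good* for $j$ iff $M_j(\sigma)\ne{?}$ and $\sigma$ is the least sequence stabilizing $M_j$ on $W_{M_j(\sigma)}$. This is $K$-decidable. By Lemma 2, let $P^j_\sigma$ be $W_{M_j(\sigma)}$ for good $\sigma$, and finite otherwise.

If $M_j$ has a stabilizing sequence on $L$, the least one, $\sigma_L$, can be found in the limit from any text for $L$. At time $n$, choose the least $\sigma\le n$, if any, whose content lies in the data seen and which has no extension $\tau\le n$ over those data with $M_j(\tau)\ne M_j(\sigma)$.

Outputting $M_j$ of this guess identifies $P^j_\sigma$ for every good $\sigma$. The other members of $P^j$ are finite. So $P^j$ is piecewise $\mathbf{TxtEx}$, with two pieces.

If $M_j$ $\mathbf{TxtEx}$-identifies $L$, then by (L2) $\sigma_L$ is good and $P^j_{\sigma_L}=L$. In particular, the sequence is exhaustive. If also $P^j\le_{\lim}V$, apply the current approximation of the translation to the current guess for $\sigma_L$. This identifies in $V$ every language that $M_j$ identifies in $W$. The converse implication is Lemma 5(a). ∎

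**Lemma 17** There is an exhaustive uniform sequence $(Q^j)$ of piecewise $\mathbf{TxtFin}$ families such that a c.r.s. is weakly $\mathbf{TxtFin}$-optimal iff it bounds $(Q^j)$.

PROOF. Let $(A^a)$ list all families uniformly. Call $j=\langle a,b\rangle$ *correct* iff, for every $i$, there is a $\sigma$ with content in $A^a_i$ and $M_b(\sigma)\ne{?}$, and every such $\sigma$ has $W_{M_b(\sigma)}=A^a_i$.

If $j$ is correct, the range of $A^a$ is in $\mathbf{TxtFin}$: search for such a $\sigma$ over the data seen. Conversely, if $M_b$ $\mathbf{TxtFin}$-identifies that range, then $j$ is correct by (L1).

Correctness is $\Pi_2$. Choose a computable $h$ such that $j$ is correct iff $W_{h(j)}$ is infinite, and put

$$Q^j_i=\bigcup\{A^a_{i,t}\mid t\in W_{h(j)},\ t\ge i\}.$$

For correct $j$ we have $Q^j=A^a$. For other $j$, almost all $Q^j_i$ are empty, so $Q^j$ splits computably into finitely many one-language pieces. Thus every $Q^j$ is piecewise $\mathbf{TxtFin}$. All constant families occur, so the sequence is exhaustive.

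Suppose $V$ bounds $(Q^j)$ and $M$ $\mathbf{TxtFin}$-identifies the range of a family $A$. Then $A\le V$. On a text for a member $L$ of this range, wait for an initial segment $\sigma$ with $M(\sigma)\ne{?}$. Then search for an $i$ with $\mathrm{content}(\sigma)\subseteq A_i$. By (L1), $A_i=L$, so we may output the translation of $i$. The converse implication is Lemma 5(b). ∎

PROOF OF THEOREM 12. Assume (3), and let $V$ be $\mathbf{TxtEx}$-optimal with $V\models\text{lim-}\mathbf s$. Lemmas 5(a) and 8 give $W\le_{\lim}\mathbf s[A]\le_{\lim}V$. So (3) implies (1). Clearly (1) implies (2).

If (3) fails, then $W\not\le_{\lim}\mathbf s[P^{\le k}\oplus F]$ for every $k$. Lemma 14(b) gives a c.r.s. $V\models\mathbf s$ that bounds $(P^j)$ and is not limiting-acceptable. It is optimal by Lemma 16, so (2) fails.

For the last assertion, assume (1). The system $V^\cap$ is optimal and not limiting-acceptable, so optimality does not imply $V\models\text{lim-}\mathbf s$. If $W\le_{\lim}\mathbf s[L_0\oplus\cdots\oplus L_k\oplus F]$ for some list, then by Lemma 8 every c.r.s. with $V\models\text{lim-}\mathbf s$ is limiting-acceptable, and hence optimal. If there is no such list, apply Lemma 14(b) with $U=W$ and with $B^j$ the constant family $W_j$. The resulting $V\models\mathbf s$ is not limiting-acceptable, so by (1) it is not optimal. ∎ (Theorem 12)

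PROOF OF THEOREM 13. Lemmas 5(b) and 8 show that (2) implies (1). If (2) fails, apply Lemma 14(a) to $W$ and $(Q^j)$. By Lemma 17, the resulting system refutes (1). The form with $\mathbf{TxtFin}_V=\mathbf{TxtFin}$ follows from (1), because acceptability implies optimality and optimality implies weak optimality.

Now assume (1). The system $V^\cup$ shows that neither form of optimality implies $V\models\mathbf s$. If $W\le\mathbf s[L_0\oplus\cdots\oplus L_k]$ for some list, then $V\models\mathbf s$ alone implies acceptability. Otherwise Lemma 14(a), with $B^j$ the constant family $W_j$, gives a non-acceptable $V\models\mathbf s$. By (1), it is not even weakly optimal. ∎ (Theorem 13)

## 5 Control Structure Characterizations of Learning Class Invariance

We turn to the two problems that close [CJS02], beginning with learning in the limit. Part (a) of the next theorem can also be derived from Fulk's prudence theorem [Ful90]. Part (b) shows that infinitely many structures are needed.

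**Theorem 18**

(a) For every c.r.s. $V$: $\mathbf{TxtEx}_V=\mathbf{TxtEx}\iff(\forall j)[V\models\text{lim-}\mathbf{cs}_{P^j}]$.

(b) There is no finite set $\mathbf S$ of control structures such that, for every c.r.s. $V$, $\mathbf{TxtEx}_V=\mathbf{TxtEx}\iff(\forall\mathbf s\in\mathbf S)[V\models\text{lim-}\mathbf s]$.

PROOF. Part (a) restates Lemma 16. For (b), merge the finite set into one structure $\mathbf s$. Suppose every $\mathbf{TxtEx}$-optimal c.r.s. has a limiting-computable instance of $\mathbf s$. We construct a non-optimal $V\models\mathbf s$.

Let $A$ be any family. Every c.r.s. $V$ bounding $A,P^0,P^1,\ldots$ is optimal, and hence satisfies $\mathbf s[A]\le_{\lim}V$. By Corollary 15,

$$\mathbf s[A]\le_{\lim}A\oplus B\quad\text{for some piecewise }\mathbf{TxtEx}\text{ family }B.\tag{$*$}$$

Taking $A=F$, we see that the range $\mathcal F$ of $\mathbf s[F]$ is a union of finitely many, say $n$, classes in $\mathbf{TxtEx}$.

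**Claim 19** For all $x$ and all r.e. sets $X_1,\ldots,X_m$, the set $Y=\Theta_x(X_1,\ldots,X_m)$ belongs to $\mathcal F\cup\{X_1,\ldots,X_m\}$.

PROOF OF CLAIM 19. Suppose not. Then $m>0$ and $Y$ is infinite. Let $A^l=X_l|\mathrm{Inf}$, let $A=A^1\oplus\cdots\oplus A^m$, and put $U_i=\Theta_x(A^1_i,\ldots,A^m_i)$. If $i\in\mathrm{Inf}$, then $U_i=Y$. Otherwise $U_i\in\mathcal F$, so $U_i\ne Y$.

By $(*)$, $U\le_{\lim}A\oplus B$ for some piecewise $\mathbf{TxtEx}$ family $B$. The set $Y$ does not occur in $A$, and its set of $B$-indices is $K$-decidable by Lemma 5(c). So $\mathrm{Inf}$ is $K$-decidable, a contradiction. □ (Claim 19)

By induction on terms, the range of $\mathbf s[W_0\oplus\cdots\oplus W_k\oplus F]$ is contained in $\mathcal F\cup\{W_0,\ldots,W_k\}$. We now find a learnable family with infinitely many members outside $\mathcal F$.

Fix $i$, and let $Y_0=C_i=\{\langle i,y\rangle\mid y\in N\}$. As long as $Y_r\in\mathcal F$, choose one of the $n$ classes that contains $Y_r$, and a tell-tale $T_r$ for $Y_r$ in it. Obtain $Y_{r+1}$ by deleting from $Y_r$ one element outside $T_0\cup\cdots\cup T_r$. By (L3), no class is chosen twice. Hence $Y_r\notin\mathcal F$ for some $r\le n$.

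Fix an $r$ that arises for infinitely many $i$. Let $U$ be a family listing all sets $C_i-D$, where $i\in N$ and $D$ is an $r$-element subset of $C_i$. Its range is in $\mathbf{TxtEx}$: read $i$ from a datum, and conjecture that just the $r$ least unseen elements of $C_i$ are missing.

Infinitely many members of $U$ lie outside $\mathcal F$. So $U\not\le_{\lim}\mathbf s[W_0\oplus\cdots\oplus W_k\oplus F]$ for every $k$. Lemma 14(b) gives a c.r.s. $V\models\mathbf s$ with $U\not\le_{\lim}V$. By Lemma 5(a), $V$ is not optimal. ∎ (Theorem 18)

By Lemma 17, the structures $\mathbf{cs}_{Q^j}$ characterize *weak* $\mathbf{TxtFin}$-optimality. For full optimality there is no such characterization.

Call a control structure *necessary* iff it has a computable instance in every $\mathbf{TxtFin}$-optimal c.r.s. Call a family $U$ *necessary* iff $\mathbf{cs}_U$ is.

**Theorem 20** There is a c.r.s. $V$ that has a computable instance of every necessary control structure, and yet $\mathbf{TxtFin}_V\ne\mathbf{TxtFin}$. Consequently, there is no set $\mathbf S$ of control structures such that, for every c.r.s. $V$,

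$$\mathbf{TxtFin}_V=\mathbf{TxtFin}\iff(\forall\mathbf s\in\mathbf S)[V\models\mathbf s].$$

The consequence holds because each member of such an $\mathbf S$ would be necessary.

The proof takes three lemmas. The idea is that a hypothesis space can serve a one-shot learner in two opposite ways: it can enlarge conflicting conjectures, or it can cut them off. A necessary family must be compatible with both, and this makes it too rigid to serve every learner.

For the first way, let $\Gamma^j_x$ be the least set $X\supseteq D_x$ such that $W_{M_j(\sigma)}\subseteq X$ whenever $\mathrm{content}(\sigma)\subseteq X$. This set is r.e., uniformly in $j$ and $x$.

For the second, call $\sigma$ *sound* for $j$ iff

- $M_j(\sigma)\ne{?}$ and $\mathrm{content}(\sigma)\subseteq W_{M_j(\sigma)}$, and
- $W_{M_j(\tau)}=W_{M_j(\sigma)}$ for every $\tau$ with content in $W_{M_j(\sigma)}$ and $M_j(\tau)\ne{?}$.

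Soundness is $\Pi_2$. By Lemma 2, let $\Lambda^j_\sigma$ be $W_{M_j(\sigma)}$ for sound $\sigma$, and finite otherwise.

**Lemma 21**

(a) $D_x\subseteq\Gamma^j_x$, and $D_x\subseteq\Gamma^j_y$ implies $\Gamma^j_x\subseteq\Gamma^j_y$. The $\Gamma^j$-indices of any one set form an r.e. set. A finite set has only finitely many $\Gamma^j$-indices.

(b) No infinite member of $\Lambda^j$ is properly contained in a member of $\Lambda^j$.

(c) Both $(\Gamma^j)$ and $(\Lambda^j)$ are exhaustive, and a c.r.s. bounding either is $\mathbf{TxtFin}$-optimal.

(d) Every necessary family $U$ satisfies $U\le\Gamma^{\le k}$ and $U\le\Lambda^{\le k}$ for some $k$.

PROOF. (a) The first sentence follows from the definition. Hence $\Gamma^j_x=\Gamma^j_y$ iff $D_x\subseteq\Gamma^j_y$ and $D_y\subseteq\Gamma^j_x$, which is an r.e. condition. Finally, a finite set has only finitely many subsets $D_x$.

(b) If $\Lambda^j_\sigma$ is infinite and contained in $\Lambda^j_\tau$, then both sequences are sound and $\mathrm{content}(\sigma)\subseteq W_{M_j(\tau)}$. The soundness of $\tau$ gives $\Lambda^j_\sigma=\Lambda^j_\tau$.

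(c) Suppose $M_j$ $\mathbf{TxtFin}$-identifies $L$, $\mathrm{content}(\sigma)=D_x\subseteq L$ and $M_j(\sigma)\ne{?}$. By (L1), $\Gamma^j_x=L=\Lambda^j_\sigma$. So both sequences are exhaustive. In a bounding system, a learner can wait for the first initial segment $\sigma$ with $M_j(\sigma)\ne{?}$, and output the translation of $x$ or of $\sigma$.

(d) This follows from (c) and Corollary 15. ∎

The next lemma eliminates program arguments.

**Lemma 22** For every necessary control structure $\mathbf s$ there is a necessary family $U$ such that every c.r.s. $V$ with $U\le V$ satisfies $V\models\mathbf s$.

PROOF. We may assume $m>0$. Fix $x$ and write $\Theta=\Theta_x$. Inclusion between tuples of sets is componentwise.

**Claim 23** Suppose $\vec X\subseteq\vec Y$ are tuples of finite sets and $\Theta(\vec X)\ne\Theta(\vec Y)$. Then there is an $l$ with $\Theta(\vec X)=X_l$ and $\Theta(\vec Y)=Y_l$.

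PROOF OF CLAIM 23. Let $A^l_i$ be $Y_l$ if $i\in K$, and $X_l$ otherwise. Put $B_i=\Theta(A^1_i,\ldots,A^m_i)$. Every c.r.s. $V$ bounding $A^1,\ldots,A^m,\Gamma^0,\Gamma^1,\ldots$ satisfies $V\models\mathbf s$, and hence $B\le V$. By Corollary 15, there is a computable translation of $B$ into some

$$A^1\oplus\cdots\oplus A^m\oplus\Gamma^0\oplus\cdots\oplus\Gamma^k.$$

Split $N$ into finitely many decidable parts, according to the summand into which an index is sent.

We have $i\notin K$ iff $B_i=\Theta(\vec X)$. On a part sent to some $\Gamma^j$, this condition is r.e., by Lemma 21(a). Since $N-K$ is not r.e., a part sent to some $A^l$ must meet both $K$ and $N-K$. So both $\Theta(\vec X)$ and $\Theta(\vec Y)$ belong to $\{X_l,Y_l\}$. As $\Theta(\vec X)\subsetneq\Theta(\vec Y)$ and $X_l\subseteq Y_l$, the claim follows. □ (Claim 23)

**Claim 24** Either $\Theta$ is constant, or there is an $l$ such that $\Theta(\vec X)=X_l$ for all $\vec X$.

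PROOF OF CLAIM 24. Suppose $\Theta$ is not constant. Let $\vec Y^n=([0,n+1],\ldots,[0,n+m])$. For all large $n$ we have $\Theta(\vec Y^n)\ne\Theta(\emptyset,\ldots,\emptyset)$. By Claim 23, there is an $l$ such that $\Theta(\vec Y^n)=[0,n+l]$ for infinitely many $n$.

Given a tuple $\vec X$ of finite sets, choose such an $n$ with $\vec X\subseteq\vec Y^n$ and $\Theta(\vec X)\ne[0,n+l]$. The components of $\vec Y^n$ are distinct, so Claim 23 gives $\Theta(\vec X)=X_l$. Taking increasing unions extends this to all tuples. □ (Claim 24)

Now let $x$ vary, and put $U_x=\Theta_x(\emptyset,\ldots,\emptyset)$ and $U'_x=\Theta_x(\{1\},\ldots,\{m\})$. Both families are necessary, since $\mathbf s$ is. By Claim 24, $\Theta_x$ always returns its $l$-th argument iff $U_x=\emptyset$ and $U'_x=\{l\}$. For each $l\in\{1,\ldots,m\}$ this condition is decidable, by Lemma 21(d) and the last sentence of Lemma 21(a).

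If $U\le V$, we compute an instance of $\mathbf s$ as follows. On input $(p_1,\ldots,p_m,x)$, return $p_l$ if the condition holds for $l$. If it holds for no $l$, then $\Theta_x$ is constantly $U_x$, and we return the translation of $x$. ∎ (Lemma 22)

**Lemma 25** There are a uniform sequence $(R^j)$ and a partial computable map from pairs $(j,i)$ to canonical indices of finite sets $E^j_i$, with these properties.

(a) If $E^j_i$ is undefined, then $R^j_i=\emptyset$. Otherwise $E^j_i\subseteq R^j_i$.

(b) If $R^j_i$ is infinite and $E^j_i\subseteq R^j_{i'}$, then $R^j_i=R^j_{i'}$.

(c) Every necessary family $U$ satisfies $U\le R^{\le k}$ for some $k$.

PROOF. Call $j=\langle a,b,g,h\rangle$ *matched* iff $\varphi_g$ and $\varphi_h$ are total and $\Gamma^a_{\varphi_g(i)}=\Lambda^b_{\varphi_h(i)}$ for all $i$. This is a $\Pi_2$ condition. Let $E^j_i=D_{\varphi_g(i)}$.

Enumerate nothing into $R^j_i$ until $\varphi_g(i)$ halts. Then enumerate $E^j_i$ and, using Lemma 2, all of $\Gamma^a_{\varphi_g(i)}$ if $j$ is matched, but only a finite part of it otherwise. This gives (a).

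Under the hypothesis of (b), $j$ is matched. Lemma 21(a) gives $R^j_i\subseteq R^j_{i'}$. Both sets are members of $\Lambda^b$, so Lemma 21(b) gives equality.

For (c), take the two translations of $U$ from Lemma 21(d). Split $N$ into finitely many decidable parts, according to the pair of summands $\Gamma^a,\Lambda^b$ into which an index is sent. List a nonempty part by a total computable function $u$. Composing $u$ with the two translations yields a matched $j$ with $R^j_i=U_{u(i)}$ for all $i$. An index in this part is translated into $R^j$ by searching for a preimage under $u$. ∎

PROOF OF THEOREM 20. We enumerate a set of *cancelled* numbers, and define

$$V_{\langle j,r,i\rangle}=\begin{cases}N&\text{if }\langle j,r,i\rangle\text{ is cancelled};\\ R^j_i&\text{otherwise.}\end{cases}$$

At the same time we define a language $L_e$ that defeats $M_e$. Put

$$H_{e,n}=\{\langle e,2y\rangle\mid y\le n\},\qquad O_e=\{\langle e,2y+1\rangle\mid y\in N\}.$$

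For each $e$, run the following procedure, starting with round $e+1$.

**Begin round $n$**

1. Run $M_e$ on a text for $H_{e,n}$, computed from $e$ and $n$, until it outputs a number $\ell_n=\langle j_n,r_n,i_n\rangle$.
2. If $j_n>e$, cancel $\ell_n$ and halt.
3. Wait until $E^{j_n}_{i_n}$ is defined and $E^{j_n}_{i_n}\subseteq H_{e,n}\subseteq R^{j_n}_{i_n}$ is verified.
4. If $j_n=j_{n'}$ for an earlier round $n'>n$, declare that the procedure *expands*, and halt. Otherwise go to round $n-1$.

**End round $n$**

If step 4 of round $0$ is reached, the $e+2$ numbers $j_{e+1},\ldots,j_0$ all lie in $[0,e]$. The earlier ones are distinct, so the procedure expands. Hence there is always a last round begun, say $n(e)\ge0$. Let $L_e=H_{e,n(e)}\cup O_e$ if the procedure expands, and $L_e=H_{e,n(e)}$ otherwise. Let $\mathcal L=\{L_e\mid e\in N\}$.

*$V$ is a c.r.s. with every necessary structure.* The cancelled numbers form an r.e. set, so $V$ is a family. A number $\langle j,r,i\rangle$ can be cancelled only by a procedure $e<j$, and each procedure cancels at most one number. So for each $j$ some copy $r$ is intact, and $R^j\le V$.

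By Lemma 25(c), every necessary family translates computably into $V$. This includes all constant families, so $V$ is a c.r.s. By Lemma 22, $V$ has a computable instance of every necessary structure.

*$\mathcal L\in\mathbf{TxtFin}$.* The learner reads $e$ from the first datum and simulates procedure $e$. It waits for an $n$ such that round $n$ has begun and all of $H_{e,n}$ has appeared in the text. The first condition forces $n\ge n(e)$, and the second forces $n\le n(e)$. Both eventually hold for $n(e)$. The learner then outputs a $W$-index that enumerates $H_{e,n}$, and also enumerates $O_e$ if procedure $e$ ever expands.

*$M_e$ does not $\mathbf{TxtFin}_V$-identify $L_e$.* Suppose it does, and let $n=n(e)$. Step 1 of round $n$ ends, for otherwise $M_e$ makes no conjecture on a text for $L_e=H_{e,n}$. Since $H_{e,n}\subseteq L_e$, (L1) gives $V_{\ell_n}=L_e$. As $L_e\ne N$, the number $\ell_n$ is never cancelled. So step 3 is reached, and $R^{j_n}_{i_n}=L_e$.

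If step 3 never ended, we would have $R^{j_n}_{i_n}=H_{e,n}\ne\emptyset$. By Lemma 25(a), the awaited condition would then be true and eventually verified. So step 3 ends. Since $n$ is the last round, the procedure expands, and $L_e$ is infinite.

Let $n'>n$ be the earlier round with $j_{n'}=j_n$, and write $j$ for this value. Step 3 of the two rounds gives

$$E^j_{i_n}\subseteq H_{e,n}\subseteq H_{e,n'}\subseteq R^j_{i_{n'}}.$$

By Lemma 25(b), $L_e=R^j_{i_n}=R^j_{i_{n'}}$. But $\langle e,2n'\rangle$ belongs to $R^j_{i_{n'}}$ and not to $L_e$, a contradiction.

Thus $\mathcal L\in\mathbf{TxtFin}-\mathbf{TxtFin}_V$. ∎ (Theorem 20)

Each $Q^j$ is necessary. Lemma 17 and Theorem 20 therefore give the following.

**Corollary 26** There is a weakly $\mathbf{TxtFin}$-optimal c.r.s. that is not $\mathbf{TxtFin}$-optimal.

## 6 Conclusions, Problems, and Future Directions

Theorem 12 identifies the property of **proj** behind Theorem 40 of [CJS02]. The structure generates a limiting-acceptable system from finitely many learnable pieces, but not from the finite sets together with finitely many r.e. sets. Every structure with this property can replace it, and no other can. Theorems 18 and 20 show that the two learning criteria differ sharply: optimality in the limit is expressible by control structures, though only by infinitely many, while one-shot optimality is not expressible at all.

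For one-shot learning, condition (2) of Theorem 13 is exact for weak optimality and sufficient for full optimality. We have not shown it necessary for full optimality, except for the Boolean structures of Theorem 11. In view of Corollary 26, a different criterion may be needed there.

Our results concern extensional control structures only. It would be interesting to find a natural intensional structure that characterizes $\mathbf{TxtFin}$-optimality. One can also ask for analogues of Theorems 12 and 18 for the vacillatory and behaviourally correct optimality studied in [JS10].

## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[CJS02] J. Case, S. Jain, and M. Suraj. Control structures in hypothesis spaces: the influence on learning. *Theoretical Computer Science*, 270:287–308, 2002.

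[CM09] J. Case and S. Moelius. Characterizing programming systems allowing program self-reference. *Theory of Computing Systems*, 45:756–772, 2009.

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[JORS99] S. Jain, D. Osherson, J. Royer, and A. Sharma. *Systems that Learn*. MIT Press, second edition, 1999.

[JS08] S. Jain and F. Stephan. Learning in Friedberg numberings. *Information and Computation*, 206:776–790, 2008.

[JS10] S. Jain and F. Stephan. Numberings optimal for learning. *Journal of Computer and System Sciences*, 76:233–250, 2010.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[Roy87] J. Royer. *A Connotational Theory of Program Structure*. Lecture Notes in Computer Science 273. Springer-Verlag, 1987.

[Soa87] R. Soare. *Recursively Enumerable Sets and Degrees*. Springer-Verlag, 1987.
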